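# Comparing Distributions Through Their Vector Fields: A Kullback–Leibler Inequality for Flow Matching Beyond the Gaussian Source

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a small squared-error discrepancy between two flow-matching vector fields forces their targets to be close. We use linear interpolation, an independent source and the time weight $t/(1-t)$. For the standard Gaussian source, the discrepancy is known to equal the Kullback–Leibler divergence. We prove that it bounds this divergence for all pairs of targets, with a constant depending only on the source, for a class of non-Gaussian sources. The class includes Laplace and logistic laws, Student $t$ laws with more than one degree of freedom, and Gaussian-smoothed compactly supported laws. For log-concave sources, the inequality holds if and only if the density is bounded below by a multiple of a Gaussian density. Otherwise, nearly singular targets can have arbitrarily small discrepancy. The proof rests on a square function estimate that is uniform over all probability measures. For sources in the class, every fitted field determines, nonconstructively, a distribution whose Kullback–Leibler error is at most a constant times the excess risk. We also bound from below the population signal of flow-matching tests for conditional distributions.

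## 1 Introduction

Distributions are usually compared through a summary that is easier to estimate than a density, such as a distribution function or a kernel mean embedding [Gretton et al. (2012)]. Zhu and Zhao (2026) proposed the flow-matching vector field [Lipman et al. (2023); Liu et al. (2023)] as such a summary, since it can be learned by least squares. For a strictly positive source density and $C^1$ fields, they showed that two conditional distributions agree exactly when their fields agree. They built a conditional two-sample test on this fact.

A regression, however, delivers a field only up to an $L^2$ error, and an exact characterization says nothing about fields that are merely close. For a test, the question is whether a large difference between distributions can leave almost no signal in the fields. For a generative model, it is whether a small excess risk determines the target accurately. One attraction of flow matching is the freedom to choose the source, for example a heavy-tailed law [Pandey et al. (2025)], so both questions arise outside the Gaussian case.

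To state the problem, let $\rho$ be a source density on $\mathbb R^d$, and let $v_P$ be the field of a target $P$. Let $\mathcal E(P,v)$ be the excess risk of a field $v$ under the time weight $t/(1-t)$, defined in Section 2. We want to know for which sources there is a finite $C_\rho$ such that
$$
\mathrm{KL}(P\|Q)\le C_\rho\,\mathcal E(P,v_Q)\qquad\text{for all probability measures }P,Q\text{ on }\mathbb R^d. \tag{1}
$$
There are two obstacles. The divergence evolves through both the velocity and the score of the interpolation, and for a non-Gaussian source one is no longer an affine function of the other. Moreover, the targets may be singular and may have structure at infinitely many scales, so no regularity bound on the fields holds uniformly.

For the standard Gaussian source, (1) is an equality with $C_\rho=1$. This is the mismatched estimation formula of Verdú (2010), which extends Guo et al. (2005a) and is closely related to likelihood weighting in diffusion models [Song et al. (2021)]. For non-Gaussian additive noise, Guo et al. (2005b) expressed the derivative of mutual information as a correlation of two different conditional means. Jiao et al. (2017) obtained exact formulas for Lévy channels by changing both the channel and the loss. For stochastic interpolants, Albergo et al. (2025) control likelihood using a score or Fisher divergence in addition to the velocity. Su et al. (2025) bound the divergence of the ODE law by the square root of the risk, assuming bounds on derivatives of the fields and the score. Huang et al. (2026) find the sharp exponent for that law under Hölder conditions and a Gaussian source. Zhou et al. (2026) analyze the Euler sampler for non-Gaussian sources. To our knowledge, (1) has not been established for any non-Gaussian source.

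### 1.1 Our contributions

- We prove (1) under shape, regularity and tail conditions on the source alone (Assumption 1). The bound is linear in the risk and needs neither a score estimate nor early stopping.

- We settle (1) for all log-concave sources. It holds exactly when the density dominates a multiple of a Gaussian density. For every other log-concave source, the risk does not even control total variation. For independent coordinates from a fixed log-concave law of the first kind, $C_\rho=O(d\log 2d)$.

- Under Assumption 1, we extend (1) from $v_Q$ to an arbitrary measurable field, which is shown to determine a distribution satisfying the same bound. This is an existence result, and the distribution need not be the law of the ODE solution.

- Under Assumption 1, we show that the time-weighted conditional moment of Zhu and Zhao (2026) dominates an overlap-weighted Hellinger distance. Under a further Gaussian-type tail condition, their oracle residual products reproduce the score of every bounded local alternative.

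### 1.2 Notations

We write $|\cdot|$ for the Euclidean and Frobenius norms, and $\|\cdot\|$ for Hilbert space and operator norms. For $Z_0\sim\rho$, set $\|b\|_q=(\mathrm E|b(Z_0)|^q)^{1/q}$. Total variation takes values in $[0,1]$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The positive constants $c,C$ depend only on the source and may change between lines. Constants $c_0,c_1,\dots$ are universal.

## 2 Background on Flow Matching

Let $Z_0\sim\rho$ have a finite first moment, let $Y\sim P$ be independent of it, and set $Z_t=(1-t)Z_0+tY$. The flow-matching field is
$$
v_P(t,z)=\mathrm E[Y-Z_0\mid Z_t=z]=\{z-\mathrm E[Z_0\mid Z_t=z]\}/t .
$$
The second expression defines it for every $P$, without moment conditions. The weighted excess risk of a measurable field $v$ is
$$
\mathcal E(P,v)=\int_0^1\frac{t}{1-t}\,\mathrm E|v(t,Z_t)-v_P(t,Z_t)|^2\,dt .
$$

Put $\sigma=(1-t)/t$ and $U_\sigma=Z_t/t=Y+\sigma Z_0$. Let $p_\sigma$ be the density of $U_\sigma$, and let $m_P(\sigma,u)=\mathrm E[Z_0\mid U_\sigma=u]$. Then
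$$
\mathcal E(P,v_Q)=\int_0^\infty\!\!\int p_\sigma\,|m_P-m_Q|^2\,du\,\frac{d\sigma}{\sigma}. \tag{2}
$$
Like the divergence, (2) is unchanged when both targets are dilated. With uniform time weight, $d\sigma/\sigma$ becomes $d\sigma$, and shrinking both targets shrinks the risk. A weight is therefore needed in (1), even for the Gaussian source.

## 3 Methodology

For a positive, locally Lipschitz density $\rho$, write $\psi=-\nabla\log\rho$.

**Assumption 1.** *The source has a positive, locally Lipschitz density with a finite first moment, and the following hold.*

*(i) For some $A\ge1$, $A^{-1}\rho_0\le\rho\le A\rho_0$. Here $\rho_0$ is a probability density $\Phi^{-\beta}$ with $\Phi$ convex and $\beta>d$, or a product over blocks of coordinates of such densities, each with $\beta$ exceeding the dimension of its block.*

*(ii) $\|z^\top\psi\|_2<\infty$, the Hessian $\nabla^2\rho$ is a measure, and $\int(1+|z|)\{|\nabla\rho|\,dz+|\nabla^2\rho|(dz)\}<\infty$.*

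*(iii) For some $L,\alpha>0$, almost everywhere,*
$$
|\psi(z)|^2\le L\,\kappa(z),\qquad\text{where }\kappa(z)=\alpha+z^\top\psi(z).
$$

The densities $\Phi^{-\beta}$ are the convex measures of Borell (1975). Condition (iii) is an inequality of the type of Li and Yau (1986) for the dilations of $\rho$, and it excludes tails lighter than Gaussian. We set $B=\|\kappa\|_2$. Integration by parts gives $B\ge\mathrm E\kappa(Z_0)=\alpha+d$. Some results use the additional condition
$$
|z|^2\le L'\kappa(z)\quad\text{almost everywhere, for some }L'. \tag{3}
$$

Assumption 1 is preserved under products, and it holds in the following cases (Appendix A.1).

**Example 1 (Log-concave sources).** Any log-concave density with $\rho(z)\ge ce^{-C|z|^2}$, including Laplace and logistic laws. Condition (3) holds, for large enough $\alpha$, if also $\rho(z)\le Ce^{-c|z|^2}$.

**Example 2 (Heavy tails).** The multivariate Student $t$ law with $\nu>1$ degrees of freedom.

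**Example 3 (Smoothed data).** The law $\mu*N(0,I_d)$, where $\mu$ is any compactly supported distribution. Condition (3) also holds.

**Theorem 1 (Kullback–Leibler bound).** *Under Assumption 1, there is a finite $C_\rho$ such that, for all probability measures $P,Q$ on $\mathbb R^d$,*
$$
\mathrm{KL}(P\|Q)\le C_\rho\,\mathcal E(P,v_Q).
$$
*If (3) also holds, then $\mathcal E(P,v_Q)\le C'_\rho\,\mathrm{KL}(P\|Q)$ for all $P,Q$, with $C'_\rho$ finite.*

The proof first turns (1) into a linear problem. Let $Y\sim R$ for an arbitrary law $R$, and let $g\in L^2(R)$. For a function $b$ of the source, define
$$
h_\sigma=\mathrm E[g(Y)\mid U_\sigma],\qquad
\Gamma_b=\mathrm{Cov}\{g(Y),b(Z_0)\mid U_\sigma\},\qquad
\mathcal S_b(g)=\int_0^\infty\mathrm E|\Gamma_b|^2\,\frac{d\sigma}{\sigma}.
$$
The subscript $z$ stands for $b(z)=z$.

**Lemma 2.** *Suppose $\rho>0$. Let $R_\lambda=(1-\lambda)P+\lambda Q$ and $g_\lambda=d(P-Q)/dR_\lambda$. With $R=R_\lambda$ in each integrand,*
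$$
\mathrm{KL}(P\|Q)=\int_0^1\lambda\,\mathrm{Var}(g_\lambda)\,d\lambda,\qquad
\mathcal E(P,v_Q)=2\int_0^1\lambda\,\mathcal S_z(g_\lambda)\,d\lambda .
$$

The first identity is known [Nishiyama and Sason (2020)]. The next lemma is a quadratic version of the derivative formulas of Guo et al. (2005b) and Albergo et al. (2025).

**Lemma 3.** *Under Assumption 1, let $g$ be bounded and $F(\sigma)=\mathrm E h_\sigma^2$. Then $F$ is locally absolutely continuous, $F(0+)=\mathrm Eg^2$ and $F(\infty)=(\mathrm Eg)^2$. For almost every $\sigma$,*
$$
\sigma F'(\sigma)=2\mathrm E[g(Y)h_\sigma\kappa(Z_0)]-\mathrm E[h_\sigma^2\kappa(Z_0)]-(\alpha+d)F(\sigma). \tag{4}
$$
*For almost every $\sigma$ with $\mathrm E|\Gamma_z|^2<\infty$, also $\sigma F'(\sigma)=-2\mathrm E[\Gamma_\psi^\top\Gamma_z]$.*

For the standard Gaussian source, $\psi(z)=z$ and the last expression is a square. In general, $\Gamma_\psi$ is a score term that the regression does not see. Our main step bounds it by the variance of $g$ itself.

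**Theorem 4 (Square function estimate).** *Under Assumption 1, there is a finite $C_\rho$ such that*
$$
\mathcal S_\psi(g)\le\tfrac12C_\rho\,\mathrm{Var}_R(g)
$$
*for every probability measure $R$ and every $g\in L^2(R)$. If (3) also holds, then $\mathcal S_z(g)\le\frac12C'_\rho\mathrm{Var}_R(g)$, with $C'_\rho$ finite and independent of $R$ and $g$.*

Normalized averages similar to $h_\sigma$ appear in David et al. (1985). Square function estimates for non-doubling measures typically impose a growth condition on the measure [Tolsa (2001); Martikainen and Mourgoglou (2014)], whereas $R$ is unrestricted here. We use the classical almost orthogonality method [Stein (1993)]. A Hardy inequality in $\sigma$ and a contraction of the source take the place of the growth condition.

Theorem 1 now follows. For bounded $g$ with $\mathcal S_z(g)<\infty$, Lemma 3 and Cauchy–Schwarz give $\mathrm{Var}(g)\le2\{\mathcal S_\psi(g)\mathcal S_z(g)\}^{1/2}$. By Theorem 4, every bounded $g$ therefore satisfies
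$$
\mathrm{Var}_R(g)\le 2C_\rho\,\mathcal S_z(g). \tag{5}
$$
Each $g_\lambda$ with $0<\lambda<1$ is bounded, so Lemma 2 turns (5) into the first claim. It turns the bound on $\mathcal S_z$ into the second.

## 4 Sharpness and fitted fields

For log-concave sources, the tail condition is the exact dividing line.

**Theorem 5 (Log-concave sources).** *Let $\rho$ be any log-concave density on $\mathbb R^d$.*

1. *If $\rho(z)\ge ce^{-C|z|^2}$ for some $c,C>0$ and all $z$, then Assumption 1 holds, and (1) holds with*
$$C_\rho\le c_0LB\log\bigl(2+B+\sqrt L\,\|z\|_4\bigr).$$

2. *Otherwise, for every $\delta\in(0,1)$ there are laws $P,Q$ with the same finite support such that*
$$\mathrm{TV}(P,Q)\ge1-\delta,\qquad\mathcal E(P,v_Q)+\mathcal E(Q,v_P)\le\delta .$$

3. *The risk $\mathcal E(P,v_Q)$ and the divergence $\mathrm{KL}(P\|Q)$ are within constant factors of each other for all $P,Q$ if and only if $ce^{-C|z|^2}\le\rho(z)\le Ce^{-c|z|^2}$ for some $c,C>0$.*

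For independent coordinates from a fixed law in part 1, $L$ is fixed, $B=O(d)$ and $\|z\|_4=O(\sqrt d)$. Hence $C_\rho=O(d\log2d)$.

Part 2 covers uniform sources on convex bodies. It also covers $\rho\propto e^{-|z|^4}$, which meets the source conditions of Zhu and Zhao (2026). Under a light-tailed source, a rare mode separates from the bulk too abruptly to register in the risk. The construction repeats this effect over many scales.

A fitted field is generally not of the form $v_Q$. The same inequality nevertheless applies to it.

**Theorem 6 (Fitted fields).** *Under Assumption 1, for every measurable field $v$ there is a probability measure $Q_v$, depending only on $v$ and $\rho$, such that*
$$
\mathrm{KL}(P\|Q_v)\le C_\rho\,\mathcal E(P,v)\qquad\text{for every }P .
$$

Thus the velocity alone carries enough information for a likelihood guarantee, however irregular the fit. For the sources in Theorem 5(2), the single field $v_Q$ is accurate for two nearly singular targets. No rule can then recover the target from an accurate field, even in total variation.

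## 5 Application to conditional two-sample testing

We use the setting of Zhu and Zhao (2026), with mutually absolutely continuous covariate laws. Let $G=a$ with probability $n_a/n$ for $a=1,2$, and draw $(Y,X)$ from population $G$. Independently, draw $Z_0\sim\rho$ and $T\sim\mathrm{Unif}(0,1)$, and set $W=(T,Z_T,X)$. Let $v^{(1)},v^{(2)}$ be the fields of the two groups and $v$ the pooled field. With $\pi(W)=P(G=1\mid W)$, their residual product is
$$
\xi=\{\mathbb I_{\{G=1\}}-\pi(W)\}\{Y-Z_0-v(W)\}.
$$
Write $e(x)=P(G=1\mid X=x)$, and let $P_x^{(a)}$ be the conditional law of the response in group $a$. The null hypothesis $H_0$ is that $P^{(1)}_x=P^{(2)}_x$ for almost every $x$.

**Theorem 7 (Signal and scores).** *Suppose Assumption 1 holds.*

1. *For arbitrary conditional laws,*
$$
\mathrm E\bigl[e(X)^2\{1-e(X)\}^2H^2(P^{(1)}_X,P^{(2)}_X)\bigr]\le2C_\rho\,\mathrm E\Bigl[\frac{T}{1-T}\bigl|\mathrm E[\xi\mid W]\bigr|^2\Bigr],
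$$
*and the conditional mutual information satisfies*
$$
I(G;Y\mid X)\le C_\rho\,\mathrm E\Bigl[\frac{T}{1-T}\,\pi(W)\{1-\pi(W)\}\,|v^{(1)}(W)-v^{(2)}(W)|^2\Bigr].
$$

2. *Suppose also that (3) and $H_0$ hold. For every square-integrable $f(Y,X)$ with $\mathrm E[f\mid X]=0$, there is a function $\phi$ with $\mathrm E[\frac{1-T}{T}|\phi(W)|^2]\le2C_\rho\mathrm Ef^2$ such that, in $L^2$ as $\delta\to0$,*
$$
\mathrm E\bigl[\phi(W)^\top\xi\,\mathbb I_{\{\delta<T<1-\delta\}}\mid G,Y,X\bigr]\longrightarrow\{\mathbb I_{\{G=1\}}-e(X)\}f(Y,X).
$$

Part 1 is a quantitative form of the characterization in Zhu and Zhao (2026), with no conditions on the responses. For bounded $f$, the limit in part 2 is the score of the alternatives
$$dP_x^{(a)}=[1+\epsilon\{\mathbb I_{\{a=1\}}-e(x)\}f]\,dP_x,$$
where $P_x$ is the common null law. Oracle residual products therefore reproduce the score test in every such direction, with a weight of controlled norm. For the Gaussian source, this representation is a form of the Clark–Ocone formula.

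## 6 Conclusion

For the sources in Assumption 1, the flow-matching field is a stable representation of every distribution: its weighted regression error controls Kullback–Leibler divergence. Among log-concave sources, this happens exactly when the tails are no lighter than Gaussian.

The results are population-level statements, and we do not derive the power of a test with estimated nuisance functions. We also do not determine the best dependence of $C_\rho$ on the dimension, or give an efficient way to sample from $Q_v$.

## Appendix: Proofs

We write $Z$ for $Z_0$, and $r_\sigma$ for the density of $U_\sigma$ when $Y\sim R$. We use two standard facts. A log-concave density is at most $Ce^{-c|z|}$. A positive convex $\Phi$ with $\Phi^{-\beta}$ integrable grows at least linearly, so $(1+|z|)\rho$ is bounded under Assumption 1(i).

### A.1 The examples

*Example 1.* Let $V=-\log\rho\le C(1+|z|^2)$. Condition (i) holds with $A=1$, $\beta=2d$ and $\Phi=e^{V/2d}$. Taking $x=\psi(z)/2C$ in the inequality $V(x)\ge V(z)+\psi(z)^\top(x-z)$ gives
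$$z^\top\psi\ge|\psi|^2/4C-C+\min V.$$
This proves (iii). It also shows that $|\psi|$ grows at most linearly, so all its moments are finite.

Next, $\nabla^2\rho=\rho\psi\psi^\top-\rho\nabla^2V$ with $\nabla^2V$ a positive semidefinite measure. Hence $|\nabla^2\rho|\le\rho|\psi|^2+\rho\Delta V=2\rho|\psi|^2-\Delta\rho$. Integrating against smooth truncations of $1+|z|^2$ gives
$$
\int(1+|z|^2)\,|\nabla^2\rho|(dz)\le2\mathrm E[(1+|Z|^2)|\psi(Z)|^2], \tag{6}
$$
and (ii) follows. If $V\ge c|z|^2-C$, then $z^\top\psi\ge V(z)-V(0)$ yields (3).

*Example 2.* Take $\Phi\propto(\nu+|z|^2)^{1/2}$ and $\beta=\nu+d$. Since $\psi=(\nu+d)z/(\nu+|z|^2)$, we have $|\psi|^2\le(1+d/\nu)z^\top\psi$. Condition (ii) is immediate.

*Example 3.* Let $\mu$ be supported in $\{|x|\le D\}$. Then $|\psi(z)-z|\le D$, so $|\psi|^2+|z|^2\le2z^\top\psi+D^2$. This gives (iii) and (3), and (ii) is immediate.

Let $\Lambda^*$ be the convex conjugate of $\log\int e^{z^\top x-|x|^2/2}\mu(dx)$. It is infinite for $|x|>D$. Up to an additive constant,
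$$-\log\rho(z)=\inf_x\{|z-x|^2/2+\Lambda^*(x)-|x|^2/2\}.$$
Deleting the last term changes this by at most $D^2/2$ and leaves a convex function of $z$. This proves (i).

### A.2 Proofs of Lemmas 2 and 3

*Lemma 2.* For $p,q>0$ and $r=(1-\lambda)p+\lambda q$, direct integration gives
$$
\int_0^1\lambda\frac{(p-q)^2}{r}\,d\lambda=p\log\frac pq-p+q,\qquad\int_0^1\lambda\frac{p^2q^2}{r^3}\,d\lambda=\frac p2 .
$$
The first formula extends to $pq=0$ with the usual conventions. Applied to densities of $P$ and $Q$, it gives the first identity.

For the second, take $p=p_\sigma$ and $q=q_\sigma$. With $R=R_\lambda$ and $g=g_\lambda$,
$$
\Gamma_z=\frac{pm_P-qm_Q}{r}-\frac{p-q}{r}\cdot\frac{(1-\lambda)pm_P+\lambda qm_Q}{r}=\frac{pq}{r^2}(m_P-m_Q).
$$
Tonelli's theorem and (2) finish the proof. ∎

*Lemma 3.* Write $r=r_\sigma$, $h=h_\sigma$, $w=rh$ and $\rho_\sigma=\sigma^{-d}\rho(\cdot/\sigma)$. Then $F=\int w^2/r$ and $\partial_\sigma(w^2/r)=2h\,\partial_\sigma w-h^2\partial_\sigma r$. Since $h$ is bounded and
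$$\sigma\partial_\sigma\rho_\sigma=\{\kappa(\cdot/\sigma)-\alpha-d\}\rho_\sigma$$
is integrable, Fubini's theorem gives local absolute continuity and (4).

We also have $\partial_\sigma r=-\mathrm{div}\,j_0$ and $\partial_\sigma w=-\mathrm{div}\,j_1$, where $j_i=r\,\mathrm E[g^iZ\mid U_\sigma=\cdot\,]$. The functions $h,j_0,j_1$ are bounded and locally $W^{1,1}$, and $\sigma\nabla h=-\Gamma_\psi$. The product rule gives
$$
\partial_\sigma(w^2/r)=-\mathrm{div}(2hj_1-h^2j_0)-2\sigma^{-1}r\,\Gamma_\psi^\top\Gamma_z .
$$
The last term is integrable when $\mathrm E|\Gamma_z|^2<\infty$, because $\mathrm E|\Gamma_\psi|^2\le\sup g^2\,\|\psi\|_2^2$. The field $2hj_1-h^2j_0$ and its divergence are then integrable, so the divergence integrates to zero.

For bounded continuous $\tilde g$, as $\sigma\to0$,
$$\mathrm Eg^2-F(\sigma)\le\mathrm E\{g(Y)-\tilde g(U_\sigma)\}^2\to\|g-\tilde g\|^2.$$
Such functions are dense, so $F(0+)=\mathrm Eg^2$. Finally, $\mathrm E|h_\sigma-\mathrm Eg|\le2\sup|g|\int\!\!\int|\rho(z-y/\sigma)-\rho(z)|\,dz\,R(dy)$, which tends to zero as $\sigma\to\infty$. ∎

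### A.3 Proof of Theorem 4

Let $b=\psi/\sqrt L$, or $b=z/\sqrt{L'}$ under (3). In both cases $|b|^2\le\kappa$. Define operators on $L^2(R)$ by
$$
M_{b,\sigma}g=\mathrm E[g(Y)b(Z)\mid U_\sigma],\qquad D_\tau=(I-M_{1,\tau}^*M_{1,\tau})^{1/2}.
$$
Thus $D_\tau$ is a self-adjoint contraction and $\|D_\tau g\|^2=\mathrm E\,\mathrm{Var}\{g(Y)\mid U_\tau\}$.

Let $\mathcal T_jg$ be $\Gamma_b$ restricted to $\sigma\in[2^j,2^{j+1}]$, viewed in $L^2(r_\sigma\,du\,d\sigma/\sigma)$. Then $\mathcal S_b(g)=\sum_{j\in\mathbb Z}\|\mathcal T_jg\|^2$. We will use the pointwise bound
$$
|\Gamma_b|^2\le2|M_{b,\sigma}g|^2+2h_\sigma^2\,\mathrm E[\kappa(Z)\mid U_\sigma]. \tag{7}
$$

**Step 1: a Hardy inequality.** We show that
$$
\|\mathcal T_jg\|^2\le40B\sup_{\tau\le2^{j+1}}\|D_\tau g\|^2 . \tag{8}
$$
Fix $\tau$ and $u$, and subtract the constant $h_\tau(u)$ from $g$. This does not change $\Gamma_b$. For $i=0,1,2$, put
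$$
N_i(\sigma)=\sigma^\alpha\int g(y)^i\rho\{(u-y)/\sigma\}\,R(dy).
$$
For almost every $u$, these functions are locally absolutely continuous, with $\sigma N_i'=N_0\,\mathrm E[g^i\kappa\mid U_\sigma=u]$. Also $N_0=\sigma^{\alpha+d}r_\sigma(u)$ and $h=N_1/N_0$.

Since $\kappa\ge0$, we have $(N_1')^2\le N_0'N_2'$. Therefore
$$
(N_1^2/N_0)'=2hN_1'-h^2N_0'\le2N_2'-\tfrac12h^2N_0' .
$$
As $0\le N_1^2/N_0\le N_2$, integration gives $\int_0^\tau h^2N_0'\,d\sigma\le4N_2(\tau)$. By (7), $N_0|\Gamma_b|^2/\sigma\le2N_2'+2h^2N_0'$. Hence
$$
\int_0^\tau\sigma^{\alpha+d}r_\sigma(u)|\Gamma_b|^2\frac{d\sigma}\sigma\le10N_2(\tau)=10\,\tau^{\alpha+d}r_\tau(u)\,\mathrm{Var}(g\mid U_\tau=u).
$$

Integrate over $u$. Split $[2^j,2^{j+1}]$ into $\lceil\alpha+d\rceil\le2B$ intervals with equal endpoint ratios, and take $\tau$ to be the right endpoint of each. On each interval $(\sigma/\tau)^{\alpha+d}\ge1/2$, which proves (8). In particular, $\|\mathcal T_j\|^2\le40B$.

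**Step 2: a second bound.** With suprema over $\sigma\in[2^k,2^{k+1}]$,
$$
\|\mathcal T_kg\|^2\le2\sup_\sigma\|M_{b,\sigma}g\|^2+6B\|g\|\sup_\sigma\|M_{1,\sigma}g\|. \tag{9}
$$
For bounded $g$, identity (4) and the independence of $Y$ and $Z$ give
$$\mathrm E[h_\sigma^2\kappa]\le-\sigma F'(\sigma)+2B\|g\|\|h_\sigma\|.$$
The integral of the right side against $d\sigma/\sigma$ over the block is at most $3B\|g\|\sup_\sigma\|h_\sigma\|$, since $F(2^k)\le\|g\|\sup_\sigma\|h_\sigma\|$ and $B\ge1$. Now (7) gives (9), which extends to $L^2(R)$ by continuity.

**Step 3: contracting the source.** Let $0<\epsilon\le1/2$ and $\lambda=1-\epsilon$. For a function $k$ and a point $z'$, define
$$
k^{z'}(z)=\lambda^{-d}k\{(z-\epsilon z')/\lambda\},\qquad J(z,z')=\rho_0^{z'}(z)/\rho_0(z).
$$
We show that
$$
\theta(\epsilon):=\sup_z\int\{J(z,z')-1\}_+\,\rho_0(z')\,dz'\le C\epsilon^c . \tag{10}
$$
Suppose first that $\rho_0=\Phi^{-\beta}$. Fix $\delta\in(0,1)$ and put $x=(z-\epsilon z')/\lambda$. By convexity, $\Phi(z)\le\lambda\Phi(x)+\epsilon\Phi(z')$.

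If $\epsilon\Phi(z')\le\delta\Phi(z)$, this gives $J\le(1-\delta)^{-\beta}$. For all other $z'$, we have $\rho_0(z')\le(\epsilon/\delta)^\beta\rho_0(z)$. Since $\int\rho_0^{z'}(z)\,dz'=\epsilon^{-d}$, those $z'$ contribute at most $(\epsilon/\delta)^\beta\epsilon^{-d}$. Thus
$$
\theta(\epsilon)\le(1-\delta)^{-\beta}-1+\epsilon^{\beta-d}\delta^{-\beta}. \tag{11}
$$
Taking $\delta=\epsilon^{(\beta-d)/2\beta}$ proves (10). For a product, $\max(J,1)\le\prod_i\max(J_i,1)$, so $1+\theta\le\prod_i(1+\theta_i)$ and (10) again follows.

**Step 4: separated scales.** For $\tilde b\in\{1,b\}$, we show that, uniformly in $R$ and $\sigma$,
$$
\|M_{\tilde b,\sigma}D_{\epsilon\sigma}\|\le C\epsilon^c,\qquad0<\epsilon\le1/2 . \tag{12}
$$
Rescale $R$ so that $\sigma=1$. Let $k=\tilde b\rho$ and $\Omega=\int|k|\,dz+\int(1+|z|)\,|\nabla k|(dz)$. Both $\Omega$ and $\|\tilde b\|_4$ are finite by Assumption 1(ii) and the bound $|b|^2\le\kappa$.

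For $\phi\in L^2(r_1)$, put
$$
f(y)=M_{\tilde b,1}^*\phi(y)=\int\phi(y+z)^\top k(z)\,dz,\qquad\bar f(u)=\int\phi(u+\lambda z)^\top k(z)\,dz .
$$
Let $Z'\sim\rho$ be independent of $Y$. The conditional mean minimizes squared error, so
$$\|D_\epsilon f\|^2\le\mathrm E|f(Y)-\bar f(Y+\epsilon Z')|^2.$$
We have $\bar f(y+\epsilon z')=\int\phi(y+z)^\top k^{z'}(z)\,dz$. By Cauchy–Schwarz,
$$
|f(y)-\bar f(y+\epsilon z')|^2\le\Xi(z')\int|\phi(y+z)|^2\,[2+\{J(z,z')-1\}_+]\,\rho_0(z)\,dz,
$$
where $\Xi(z')=\int|k-k^{z'}|^2/(\rho_0+\rho_0^{z'})$. Averaging, and using Assumption 1(i) and (10), we obtain
$$
\|D_\epsilon f\|^2\le A\{2\mathrm E\,\Xi(Z')+A\,\theta(\epsilon)\sup\Xi\}\,\|\phi\|^2 .
$$

For $q=2,4$, the map $(x,s)\mapsto|x|^q/s^{q-1}$ is subadditive. Together with Hölder's inequality, this gives
$$
\Xi\le2A\|\tilde b\|_2^2,\qquad\Xi\le A\,(2\|\tilde b\|_4^4)^{1/3}\Bigl(\int|k-k^{z'}|\Bigr)^{2/3}.
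$$
The map $k\mapsto k^{z'}$ is a contraction of the argument about $z'$. It belongs to a group of $L^1$ isometries with generator $k\mapsto d\,k+(z-z')^\top\nabla k$. Hence, after mollification if necessary,
$$\int|k-k^{z'}|\le\log(1/\lambda)\,(d+|z'|)\,\Omega\le2\epsilon(d+|z'|)\Omega.$$
Combining these bounds and taking adjoints,
$$
\|M_{\tilde b,\sigma}D_{\epsilon\sigma}\|^2\le c_1A^3\Bigl[\|\tilde b\|_4^{4/3}\{\epsilon(d+\mathrm E|Z|)\Omega\}^{2/3}+\|\tilde b\|_2^2\,\theta(\epsilon)\Bigr]. \tag{13}
$$
This proves (12).

**Step 5: almost orthogonality.** Let $k\ge j+2$ be integers. Apply (8) to $\mathcal T_k^*\phi$, and then apply (9) to $D_\tau g$. By (12),
$$
\|\mathcal T_j\mathcal T_k^*\|^2\le40B\sup_{\tau\le2^{j+1}}\|\mathcal T_kD_\tau\|^2\le C\,2^{-c(k-j)} . \tag{14}
$$
For all $j,k$, we also have $\|\mathcal T_j\mathcal T_k^*\|=\|\mathcal T_k\mathcal T_j^*\|\le40B$. The Schur test, applied to finite sections of the operator matrix $(\mathcal T_j\mathcal T_k^*)$, gives
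$$
\mathcal S_b(g)\le\Bigl(\sup_j\sum_k\|\mathcal T_j\mathcal T_k^*\|\Bigr)\|g\|^2\le C\|g\|^2 .
$$
Adding a constant to $g$ does not change $\mathcal S_b(g)$, so $\|g\|^2$ may be replaced by $\mathrm{Var}(g)$. ∎

### A.4 Proof of Theorem 5

*Part 1.* Assumption 1 was verified in A.1. Replacing $Z$ by $\sqrt LZ$ leaves $B$ unchanged and divides $\mathcal S_\psi$ by $L$, so we may take $L=1$. Let $M=2+B+\|z\|_4$.

For $\tilde b=1$ and $\tilde b=\psi$, the quantities $\|\tilde b\|_4$ and $\Omega$ are bounded by a universal power of $M$, using (6). Taking $\beta=2d$ and $\delta=\epsilon^{1/4}$ in (11) gives $\theta(\epsilon)\le5d\epsilon^{1/4}$ for $\epsilon\le(4d)^{-4}$. In this range, (13) bounds the norms in (12) by $M^{c_2}\epsilon^{1/8}$.

By (9) and the first inequality in (14), the terms of the Schur sum with $|j-k|>c_3\log M$ total at most $B$. Each remaining term is at most $40B$. This gives the stated constant.

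*Part 2.* Let $V=-\log\rho$ and $\chi(x)=x^2/(1+x)^3$, so that $\chi(x)\le\min(x,1/x)$. For a unit vector $\omega$ and $m\ge0$, define
$$
\gamma(m,\omega)=\int_0^\infty s\,\mathrm E\,\chi\{e^m\rho(Z+s\omega)/\rho(Z)\}\,ds,\qquad\eta=\frac1{1+e^m}.
$$
Take $R=(1-\eta)\delta_0+\eta\delta_\omega$ and $g=\mathbb I_{\{\omega\}}$. With $s=1/\sigma$, we have $\Gamma_z=-s\,h_\sigma(1-h_\sigma)\,\omega$. Bayes' rule then gives
$$
\mathcal S_z(g)=\eta\,\gamma(m,\omega). \tag{15}
$$

*A single rare mode.* We first show that $\inf\gamma=0$. By hypothesis, there are a point $z_*$ and a finite $\ell<V(z_*)$ with both $|z_*|$ and $\ell/|z_*|^2$ as large as we wish. Separate $z_*$ from the convex set $\{V\le\ell\}$. This gives a unit vector $\omega$ such that $V(x)>\ell$ whenever $\omega^\top x>|z_*|$. For $s\ge|z_*|$, it follows that
$$
P(\omega^\top Z>s)\le e^{-\ell/2}\int_{|x|>s}\sqrt\rho\le Ce^{-\ell/2-cs}.
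$$
Put $\Lambda=\ell/2$. Since $\int_0^\Lambda\chi(e^my)\,dm\le2\min(1,e^\Lambda y)$,
$$
\int_0^\Lambda\gamma(m,\omega)\,dm\le2\int_0^\infty s\int\min\{\rho(z),e^\Lambda\rho(z+s\omega)\}\,dz\,ds .
$$
The inner integral is at most 1. For $s\ge2|z_*|$, it is also at most
$$P(\omega^\top Z\le-s/2)+e^\Lambda P(\omega^\top Z>s/2)\le Ce^{-cs}.$$
So some $m\in[0,\Lambda]$ has $\gamma(m,\omega)\le(8|z_*|^2+C)/\ell$, which is as small as we wish.

*Many scales.* Fix such $m$ and $\omega$. Since $\eta\le1/2$, we can choose $n$ with $w_0:=(1-\eta)^n\in[1/4,1/2]$. Let $R$ put mass $w_0$ at $y_0=0$, and mass $w_j=\eta(1-\eta)^{n-j}$ at $y_j=N^j\omega$ for $1\le j\le n$. Then $\sum_{i<j}w_i=e^mw_j$.

Take $g=\mathbb I_{\{0\}}$, and put $f_j=w_j\rho(\cdot-y_j/\sigma)$ and $s_j=N^j/\sigma$. As a function of $U_\sigma/\sigma$,
$$
\Gamma_z=\sum_{j=1}^n\Gamma^{(j)},\qquad\Gamma^{(j)}=s_j\,\frac{f_0f_j}{(\sum_if_i)^2}\,\omega .
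$$
These terms satisfy
$$
\mathrm E|\Gamma^{(j)}|^2=s_j^2\int\frac{f_0^2f_j^2}{(\sum_if_i)^3}\le s_j^2\int\min(f_0,f_j)\le Cs_j^2e^{-cs_j}.
$$
Hence the cross terms in $\mathcal S_z(g)$ vanish as $N\to\infty$.

In the $j$th diagonal term, change variables to $s=s_j$ and drop the $f_i$ with $i>j$ from the denominator. The resulting integrand is a Lipschitz function of $(f_0,\dots,f_j)$. For $i<j$ and fixed $s$, we have $f_i\to w_i\rho$ in $L^1$. By dominated convergence, the upper limit of this term is at most
$$\Bigl(w_0\Big/\sum_{i<j}w_i\Bigr)^2w_j\,\gamma(m,\omega)\le w_j\gamma(m,\omega).$$
Summing over $j$ gives $\limsup_N\mathcal S_z(g)\le\gamma(m,\omega)$.

*The two laws.* Let $P_0=\delta_0$ and $P_1=R(\cdot\mid y\ne0)$, and set
$$
P=(1-\tfrac\delta2)P_0+\tfrac\delta2P_1,\qquad Q=\tfrac\delta2P_0+(1-\tfrac\delta2)P_1 .
$$
Then $\mathrm{TV}(P,Q)=1-\delta$. Denote the densities of $U_\sigma$ under these laws by lower-case letters. We have
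$$
m_P-m_Q=(1-\delta)\frac{p_0p_1}{pq}(m_{P_0}-m_{P_1}),\qquad\Gamma_z=w_0(1-w_0)\frac{p_0p_1}{r^2}(m_{P_0}-m_{P_1}).
$$
Both $p$ and $q$ lie between $\delta r/2$ and $4r$. By (2), both risks are at most $c_4\delta^{-4}\mathcal S_z(g)$. Choosing $\gamma$ small and then $N$ large proves part 2.

*Part 3.* Sufficiency follows from Example 1 and Theorem 1. Conversely, suppose the two quantities are comparable. Part 2 and Pinsker's inequality give the lower bound on $\rho$, so $V$ is finite everywhere.

For $R$ and $g$ as in (15), let $dP=(1+g-\eta)\,dR$. Then $\mathrm{KL}(P\|R)\le\mathrm{Var}(g)\le\eta$. Also $m_P-m_R=\Gamma_z/(1+h_\sigma-\eta)$, so $\mathcal E(P,v_R)\ge\eta\gamma(m,\omega)/2$. Therefore $\gamma$ is bounded.

If the upper bound on $\rho$ fails, there are points $z_*$ with $|z_*|\to\infty$ and $V(z_*)=o(|z_*|^2)$. Let $\omega=z_*/|z_*|$. For $|z|\le1$ and $s_0\le s\le|z_*|/2$, with $s_0$ a large constant, growth and convexity of $V$ give
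$$
0\le V(z+s\omega)-V(z)\le\Lambda:=C+\max\{V(z_*),0\},
$$
where we take $C\ge1$. For such $z$ and $s$, the argument of $\chi$ lies in $[1/e,e]$ for an interval of $m\in[0,\Lambda]$ of length at least one. Thus $\int_0^\Lambda\gamma(m,\omega)\,dm\ge c|z_*|^2$ for large $|z_*|$. Since $\Lambda=o(|z_*|^2)$, this contradicts the boundedness of $\gamma$. ∎

### A.5 Proof of Theorem 6

We adapt the redundancy–capacity argument [Haussler (1997)]. Let $P_1,\dots,P_n$ have finite costs $a_i=C_\rho\mathcal E(P_i,v)$. For a probability vector $w$, put $\bar P_w=\sum_iw_iP_i$ and
$$
\Psi(w)=\sum_iw_i\{\mathrm{KL}(P_i\|\bar P_w)-a_i\}.
$$
The field of $\bar P_w$ is the posterior average of the fields $v_{P_i}$, so it minimizes $\sum_iw_i\mathcal E(P_i,\cdot)$. Theorem 1 therefore gives $\Psi\le0$.

The function $\Psi$ is continuous, so it has a maximizer $w$. Let $w'$ be the mixture of $w$ with the $i$th vertex of the simplex, with weight $s\in(0,1)$ on the vertex. Then
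$$
\Psi(w)\ge\Psi(w')\ge(1-s)\Psi(w)+s\{\mathrm{KL}(P_i\|\bar P_{w'})-a_i\}.
$$
Hence $\mathrm{KL}(P_i\|\bar P_{w'})\le a_i$. Letting $s\to0$ and using lower semicontinuity gives $\mathrm{KL}(P_i\|\bar P_w)\le a_i$ for every $i$.

Consider the sets $\{Q:\mathrm{KL}(P\|Q)\le C_\rho\mathcal E(P,v)\}$, for all $P$ of finite risk. View them as sets of laws on the one-point compactification of $\mathbb R^d$. They are weakly compact, and we have shown that they have the finite intersection property. A common element gives positive mass to $\mathbb R^d$, and conditioning it on $\mathbb R^d$ can only decrease each divergence. This defines $Q_v$. If no $P$ has finite risk, any law will do. ∎

### A.6 Proof of Theorem 7

*Part 1.* Condition on $X=x$. Let $R=eP_x^{(1)}+(1-e)P_x^{(2)}$ and $g(y)=P(G=1\mid Y=y,X=x)$. Then $\mathrm E[\xi\mid W]=-\Gamma_z/T$, and
$$
\mathrm{Var}_R(g)=e^2(1-e)^2\int\frac{(dP_x^{(1)}-dP_x^{(2)})^2}{dR}\ge e^2(1-e)^2H^2(P_x^{(1)},P_x^{(2)}).
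$$
Applying (5) and averaging over $x$ gives the first bound.

For the second, apply Theorem 1 to each $\mathrm{KL}(P_x^{(a)}\|R)$ and average. Then use
$$\mathrm E[\,|v^{(G)}-v|^2\mid W]=\pi(1-\pi)|v^{(1)}-v^{(2)}|^2.$$

*Part 2.* On the space $\{f\in L^2:\mathrm E[f\mid X]=0\}$, define $\mathcal Tf=\mathrm{Cov}(f,Y-Z_0\mid W)$. Give its range the $L^2$ norm with weight $T/(1-T)$. By Theorem 4, applied for each $x$, the operator $\mathcal T$ is bounded. Inequality (5) extends by density to give $\|f\|^2\le2C_\rho\|\mathcal Tf\|^2$.

Thus $\zeta=\mathcal T(\mathcal T^*\mathcal T)^{-1}f$ satisfies $\mathcal T^*\zeta=f$ and $\|\zeta\|^2\le2C_\rho\|f\|^2$. Set $\phi=T\zeta/(1-T)$, which has the stated norm. With $\mathbb I_\delta=\mathbb I_{\{\delta<T<1-\delta\}}$,
$$
\mathcal T^*(\zeta\,\mathbb I_\delta)=\mathrm E\bigl[\mathbb I_\delta\,\phi(W)^\top\{Y-Z_0-v(W)\}\mid Y,X\bigr],
$$
and this converges to $f$ in $L^2$. Under $H_0$, we have $\pi(W)=e(X)$, and $G$ is independent of $(Y,T,Z_0)$ given $X$. Multiplying by $\mathbb I_{\{G=1\}}-e(X)$ completes the proof. ∎
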